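# Minimax-Regret Prediction in Tree-Structured Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study structured prediction when costs are known only up to intervals, as happens when labels are missing not at random. The goal is the prediction with the smallest worst-case regret, and MAP inference at the interval midpoints comes within a factor 2 of it. We prove that no polynomial-time algorithm achieves a smaller constant on tree-structured graphical models unless P = NP, even if all uncertain costs have the same interval. Unless NP has quasi-polynomial algorithms, the bound also holds for sequence models and for predictions that may violate the output constraints. Finally, we determine the cost of doing better. With $D$ labels per variable, a tree model of size $N$ admits a $(1+\varepsilon)$-approximation in time $(N/\varepsilon)^{O(D)}$. Under the Exponential Time Hypothesis, every ratio below 2 requires an exponent $D^{1-o(1)}$.

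## 1. Introduction

A structured predictor outputs many labels at once, subject to constraints that link them. When the constraints and costs form a tree-structured graphical model, dynamic programming finds the cheapest output. This is MAP inference.

Often the data do not determine the costs. A patient's conditions may be recorded only if a physician ordered the tests, and a user may answer only a few questions about her preferences. The costs are then known only within bounds. The *minimax regret* criterion selects the output whose excess cost over the best output is smallest in the worst case (Manski, 2007). Boutilier et al. (2006) formulated this problem for graphical models and solved it by mixed integer programming.

The general polynomial-time guarantee is due to Kasperski and Zieliński (2006): optimizing the midpoint costs gives at most twice the minimax regret. Whether this factor can be improved for a given tractable problem has been a recurring question since (Aissi et al., 2009; Chassein and Goerigk, 2015; Gilbert and Spanjaard, 2017). Trees look like a favorable case. Dynamic programming computes the worst-case regret of any output exactly, and the best *randomized* prediction can be found in polynomial time (Mastin et al., 2015).

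We answer the question for tree-structured models: **for deterministic predictions, the factor 2 is optimal unless P = NP**.

**Main Contributions** Section 3 sets up the problem. In Section 4 we prove the tight hardness result for trees of maximum degree three. The proof does not use the PCP theorem. It rests on a deterministic error-correcting decoder whose memory fits in the label of a single vertex. In Section 5 we treat sequence models and unconstrained predictions, and derive the consequence for learning with missing labels. In Section 6 we give an approximation scheme for models with few labels and show that its exponent is nearly optimal. For binary models, beating the factor 2 takes time doubly exponential in the treewidth under the Exponential Time Hypothesis. All proofs are in the appendices.

**Notations** For strings of equal length, $\Delta(z,z')$ is the fraction of positions where they differ. For $z,z'\in\{\pm1\}^T$ we write $\langle z,z'\rangle=\frac1T\sum_t z_tz'_t=1-2\Delta(z,z')$. QP denotes quasi-polynomial time. Logarithms are to base 2 unless written $\ln$.

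## 2. Related Work

**Minimax Regret in Learning** Manski (2007) studies minimax regret with missing outcomes. Lakkaraju et al. (2017) describe how earlier decisions censor the labels available for training. In preference learning, the criterion is used for graphical utility models (Boutilier et al., 2006) and Markov decision processes (Regan and Boutilier, 2009). These last two works give exact methods and heuristics. We ask which guarantees are possible in polynomial time.

**Approximability under Interval Costs** The minimax regret shortest path problem is strongly NP-hard (Averbakh and Lebedev, 2004). Pseudo-polynomial algorithms and approximation schemes exist for some restricted graph classes (Kasperski and Zieliński, 2007; Escoffier et al., 2008), and our scheme in Section 6 uses the same principle of rounding a dynamic program. Recently, Kasperski and Zieliński (2026) proved approximation lower bounds for three classical problems, including a factor of about 1.0026 for spanning trees. We know of no earlier result that excludes even an approximation scheme for graphical models of bounded treewidth.

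Our hard instances ask for the center of a set of binary strings. When the set is listed explicitly, this problem has an approximation scheme (Li et al., 2002). Here the set is described by a graphical model.

**Decoding with Small Memory** We use the low-degree extension of Babai et al. (1991) and eliminate one variable at a time, as in the sum-check protocol (Lund et al., 1992). Attaching confidences to decoded symbols goes back to Forney (1966). Our buffer and voting rule adapt Misra and Gries (1982) and Boyer and Moore (1991).

The closest decoders are the randomized streaming decoders of Gupta and Zhang (2023) and Gupta et al. (2025), where recursion with confidences also appears. We need a deterministic decoder, because it will be run by an adversary. Letting that adversary guess a violated clause is the classical route to hardness of automaton universality (Stockmeyer and Meyer, 1973).

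## 3. Problem Formulation

### 3.1 Graphical Models with Interval Costs

A model consists of variables, each with at most $D$ labels, and a set $\mathcal F$ of factors. A factor $\alpha$ lists the allowed joint labels of the variables in its scope. Each allowed entry $x_\alpha$ has an unknown cost in a given rational interval $[l_\alpha(x_\alpha),u_\alpha(x_\alpha)]$.

A labeling $x$ is *feasible* if every factor allows it, and its cost is $c(x)=\sum_\alpha c_\alpha(x_\alpha)$. We assume that a feasible labeling exists and write $N$ for the encoding length of the model. With $x,y$ ranging over feasible labelings, define

$$
\operatorname{Reg}(x)=\max_{l\le c\le u}\Big\{c(x)-\min_y c(y)\Big\},\qquad \mathrm{OPT}=\min_x\operatorname{Reg}(x).
$$

A $\gamma$-approximation returns a feasible $x$ with $\operatorname{Reg}(x)\le\gamma\,\mathrm{OPT}$.

A *tree model* has one factor on each edge of a tree and at most one on each vertex. A *sequence model* is a tree model shaped like a hidden Markov model: a path of hidden variables, each attached to one output variable.

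Let $\mu(x)$ be the cost of $x$ at the interval midpoints, and let $r_\alpha=(u_\alpha-l_\alpha)/2$. Define

$$
\rho(x,y)=\sum_{\alpha:\,x_\alpha\ne y_\alpha}\big(r_\alpha(x_\alpha)+r_\alpha(y_\alpha)\big).
$$

This is a weighted $\ell_1$ distance between the indicator vectors of the entries used by $x$ and $y$.

**Lemma 3.1** (Kasperski and Zieliński, 2006). *We have*

$$
\operatorname{Reg}(x)=\max_y\{\mu(x)-\mu(y)+\rho(x,y)\}.
$$

*If $x^0$ minimizes $\mu$ and $x^\star$ minimizes $\operatorname{Reg}$, then $\rho(x^0,x^\star)\le\mathrm{OPT}$ and $\operatorname{Reg}(x^0)\le2\,\mathrm{OPT}$.*

The expression being maximized is a sum over factors. On a tree model, $\operatorname{Reg}(x)$ can therefore be computed in polynomial time.

### 3.2 Uniform Models

Our lower bounds use only the simplest kind of uncertainty. A model is *uniform* if it has $T$ designated output leaves with labels $\pm1$, the label $+1$ at each output has interval $[-1/T,1/T]$, and every other cost is zero.

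Let $Z\subseteq\{\pm1\}^T$ be the set of outputs of feasible labelings. By Lemma 3.1, a labeling with output $z$ has regret

$$
R(z):=\max_{z'\in Z}\Delta(z,z').
$$

We use the same formula for strings $z\notin Z$.

**Example 1** (Multi-label Prediction). Suppose the $t$-th true label equals $+1$ with probability $\eta_t$. Up to a constant, the Hamming risk of $z$ is $\frac1T\sum_{t:z_t=1}(1-2\eta_t)$. If the data identify only that $|\eta_t-\frac12|\le\beta/2$ for each $t$, then the worst-case excess risk of $z\in Z$ over the best prediction in $Z$ is $\beta R(z)$.

## 4. Optimality of the Factor Two on Trees

In our reduction, the predictor writes down an encoded truth assignment for a formula. The adversary tries to copy it, but may use only words that decode to a falsifying assignment. If the formula is unsatisfiable, every word can be copied. Otherwise, error correction keeps all of the adversary's words far from the encoding of a satisfying assignment. The main difficulty is to run the decoder inside a tree model with polynomially many labels.

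**A Decoder with Small Memory** Fix integers $h\ge2$ and $m\ge1$, and a prime $q\in[6hm,12hm]$. Let $\mathbb F$ be the field of order $q$, and let $P=\mathbb F^m$. A *word* is a map $\omega:P\to\mathbb F$. A *codeword* is a word given by a polynomial of degree less than $h$ in each variable.

The decoder works on the $q$-ary tree whose nodes at depth $j$ are the prefixes $v\in\mathbb F^j$. Each node outputs a value in $\mathbb F$ and a weight in $\{0,\dots,q\}$.

> **Algorithm 1** Node Rule
>
> **Input:** value–weight pairs $(a_c,w_c)$ for $c\in\mathbb F$, in a fixed order, and a point $\zeta\in\mathbb F$.
>
> **First pass.** Start with an empty buffer, the candidate polynomial $\hat g=0$, and a counter equal to $0$. For each $c$ with $w_c>0$, put $(c,a_c)$ in the buffer with $w_c$ tokens. After each insertion, repeat the following while the buffer holds $3h$ pairs.
>
> 1. Find a polynomial $g'$ of degree less than $h$ that fits the most buffered pairs, breaking ties lexicographically.
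> 2. Cast a vote for $g'$. That is, if the counter is $0$, set $\hat g=g'$. Then add $1$ to the counter if $g'=\hat g$, and subtract $1$ otherwise.
> 3. Remove one token from every buffered pair, and delete the pairs that have none left.
>
> **Second pass.** Compute $M=\sum_{c:\,a_c=\hat g(c)}w_c-\sum_{c:\,a_c\ne\hat g(c)}w_c$.
>
> **Output:** the value $\hat g(\zeta)$ and the weight $\max\{0,\lfloor M/q\rfloor-2h\}$.

Each pass stores $O(h\log q)$ bits between consecutive inputs.

To decode $\omega$ at a point $\xi\in\mathbb F^m$, let leaf $p$ output $(\omega(p),q)$. Each node at depth $j<m$ applies Algorithm 1 to the outputs of its children, with $\zeta=\xi_{j+1}$. Write $\operatorname{Dec}_\xi(\omega)$ for the value at the root.

**Lemma 4.1** (Decoding). *If $f$ is a codeword and $\Delta(\omega,f)<1/12$, then $\operatorname{Dec}_\xi(\omega)=f(\xi)$ for every $\xi\in\mathbb F^m$.*

The weights keep the decoding radius independent of the number of levels.

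**Recognizing Falsifying Words** Let $\varphi$ be a 3-CNF formula of *size* $n$, meaning that it has at most $n$ variables and at most $n$ clauses. Assume $h^m\ge n$. Fix $H\subseteq\mathbb F$ with $|H|=h$, and identify the variables with distinct points of $H^m$.

Every word $\omega$ defines an assignment, in which the variable $\xi$ is true exactly when $\operatorname{Dec}_\xi(\omega)=1$. Let $L_\varphi$ be the set of words whose assignment falsifies $\varphi$.

**Proposition 4.2.** *The set $L_\varphi$ has the following properties.*

1. *If $\varphi$ is unsatisfiable, then $L_\varphi$ contains every word.*
2. *If $\varphi$ is satisfiable, then some codeword has distance at least $1/12$ from every word in $L_\varphi$.*
3. *There is a tree model whose feasible leaf labelings are exactly $L_\varphi$. It has $O(q^m)$ vertices, each with at most two children and at most $nq^{O(h)}$ labels. It can be built in time polynomial in these bounds.*

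**Hardness of Minimax Regret** We amplify the distance $1/12$ to nearly $1$ by a product construction. We then encode symbols by orthogonal sign vectors and negate the adversary's copy. Copying the predictor now produces the exact opposite of its output.

**Theorem 4.3** (Trees). *For every $\varepsilon\in(0,1)$, a formula $\varphi$ of size $n$ can be converted in polynomial time into a uniform tree model with maximum degree three and $D\le n^{1+o(1)}$. Its output set $Z$ contains both constant strings, and:*

1. *if $\varphi$ is unsatisfiable, then $Z=-Z$, so $R(z)=1$ for every $z\in Z$;*
2. *if $\varphi$ is satisfiable, then $R(z^\star)\le(1+\varepsilon)/2$ for some $z^\star\in Z$.*

*Consequently, unless P = NP, no polynomial-time algorithm approximates minimax regret on tree models within a constant factor smaller than 2.*

**Discussions** Lemma 3.1 and Theorem 4.3 determine the best polynomial-time ratio for models of treewidth at most $\tau$, for every fixed $\tau\ge1$. The regret of any proposed output is easy to evaluate on these models, so the difficulty lies entirely in choosing the output. The result concerns deterministic predictions. If $Z=-Z$, a fair coin between $z$ and $-z$ has worst-case expected regret $1/2$.

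## 5. Sequence Models and Unconstrained Predictions

A sequence model has to remember all levels of the decoder at once, which makes the reduction slightly larger than polynomial. With a list decoder, we can also handle predictors that output strings outside $Z$.

**Theorem 5.1** (Sequence Models). *Fix $\varepsilon\in(0,1)$.*

1. *The set $Z$ in Theorem 4.3 can be replaced by one with the same stated properties that is the output set of a uniform sequence model, built in time $n^{O(\log\log n)}$.*
2. *In quasi-polynomial time, one can further ensure that $Z=\{\pm1\}^T$ when $\varphi$ is unsatisfiable.*

*Hence, for $\gamma<2$, a polynomial-time $\gamma$-approximation on sequence models implies $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$. Finding any $z\in\{\pm1\}^T$ with $R(z)\le\gamma\,\mathrm{OPT}$ in quasi-polynomial time implies $\mathrm{NP}\subseteq\mathrm{QP}$.*

**Learning with Missing Labels** Let the true structured label $Y^\star$ take values in $Z$. Suppose it is hidden with probability $\beta$, by a mechanism that may depend on $Y^\star$. The worst-case excess risk of a prediction $z$ is

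$$
\mathcal E(z)=\sup\Big\{\mathbb E\,\Delta(z,Y^\star)-\min_{z'\in Z}\mathbb E\,\Delta(z',Y^\star)\Big\},
$$

where the supremum is over all laws of $Y^\star$ compatible with the observed data.

**Corollary 5.2.** *Fix $\beta\in(0,1)$ and $\gamma<2$. A learner is given a model for $Z$ and the exact law of the observed data, and must return $z$ with $\mathcal E(z)\le\gamma\min_{z'\in Z}\mathcal E(z')$.*

1. *On tree models, it cannot always return such a $z\in Z$ in polynomial time, unless P = NP.*
2. *On sequence models, it cannot always return such a $z\in\{\pm1\}^T$ in quasi-polynomial time, unless $\mathrm{NP}\subseteq\mathrm{QP}$.*

The barrier therefore persists with unlimited data, no covariates, and an arbitrarily small fraction of missing labels.

## 6. Models with Few Labels

The hard instances have many labels per variable. With few labels, one can enumerate the adversary's dynamic programming messages to sufficient accuracy.

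**Theorem 6.1** (Approximation Scheme). *For $\varepsilon\in(0,1]$, a $(1+\varepsilon)$-approximation can be computed in time $(N/\varepsilon)^{O(D)}$ on tree models. Given a tree decomposition of width $\tau$, it can be computed in time $(N/\varepsilon)^{O(D^{\tau+1})}$.*

The Exponential Time Hypothesis (ETH) implies that satisfiability of 3-CNF formulas of size $n$ cannot be decided in time $2^{o(n)}$ (Impagliazzo et al., 2001).

**Theorem 6.2** (Matching Lower Bounds). *Assume ETH, and fix $\gamma<2$ and $\delta\in(0,1)$. No $\gamma$-approximation runs in time $N^{O(D^{1-\delta})}$ on tree models. None runs in time $N^{2^{o(\tau)}}$ on models with binary variables and a given tree decomposition of width $\tau$.*

For binary models, the ratio 2 thus takes time singly exponential in the treewidth. Every smaller ratio takes doubly exponential time, and an exponent of $2^{O(\tau)}$ already suffices for the ratio $1+\varepsilon$.

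## 7. Conclusion

MAP inference at the interval midpoints has the best possible polynomial-time guarantee for minimax regret on tree-structured models. Improving on it requires time nearly exponential in the number of labels. Our results for sequence models and unconstrained predictions use assumptions stronger than P ≠ NP, and we leave open whether they can be weakened.

## A. Supplements for the Problem Formulation

**Proof of Lemma 3.1.** For fixed $x$ and $y$, entries used by both cancel in $c(x)-c(y)$. The difference is largest when the other entries of $x$ take their upper bounds and the other entries of $y$ take their lower bounds. Its value is then $\mu(x)-\mu(y)+\rho(x,y)$, which proves the formula.

Taking $x=x^\star$ and $y=x^0$, and using $\mu(x^0)\le\mu(x^\star)$, gives $\rho(x^0,x^\star)\le\mathrm{OPT}$. For every $y$, the triangle inequality now gives

$$
\mu(x^0)-\mu(y)+\rho(x^0,y)\le\mu(x^\star)-\mu(y)+\rho(x^\star,y)+\rho(x^0,x^\star)\le2\,\mathrm{OPT}.\qquad\blacksquare
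$$

## B. Supplements for Tree Models

### B.1 The Decoder

**Proof of Lemma 4.1.** Call $f(v,\xi_{j+1},\dots,\xi_m)$ the *true value* of the node $v\in\mathbb F^j$. If $v$ outputs $(a,w)$, define its score by $\sigma(v)=w$ when $a$ is the true value and $\sigma(v)=-5w$ otherwise. We claim that every internal node satisfies

$$
\sigma(v)\ge\frac1q\sum_{c\in\mathbb F}\sigma(vc)-3h. \tag{1}
$$

The true values of the children are $g(c)=f(v,c,\xi_{j+2},\dots,\xi_m)$. The polynomial $g$ has degree less than $h$, and the true value of $v$ is $g(\xi_{j+1})$. Put

$$
W=\sum_cw_c,\qquad E=\sum_{c:\,a_c\ne g(c)}w_c,\qquad \hat E=\sum_{c:\,a_c\ne\hat g(c)}w_c .
$$

Then $\sum_c\sigma(vc)=W-6E$ and $M=W-2\hat E$. There are three cases.

- **Case 1: $\hat g=g$.** The output value is true and $\hat E=E$. Hence
$$
\sigma(v)=w\ge\frac{W-2E}{q}-1-2h\ge\frac{W-6E}{q}-3h .
$$

- **Case 2: $\hat g\ne g$ and $w=0$.** Let $V$ be the number of votes. The voting rule cancels votes in pairs for different polynomials, and all uncancelled votes are for the final candidate $\hat g$. So at least $V/2$ votes are for polynomials other than $g$.

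  Call a pair $(c,a_c)$ *wrong* if $a_c\ne g(c)$. If a full buffer has at most $h$ wrong pairs, then $g$ fits at least $2h$ pairs, while any other polynomial fits at most $h+(h-1)$. Each vote against $g$ therefore removes more than $h$ tokens from wrong pairs. This gives $E\ge hV/2$.

  Each vote removes $3h$ tokens in total, and at most $3hq$ tokens remain at the end. Thus $W\le3hV+3hq\le6E+3hq$. Since $\sigma(v)=0$, inequality (1) follows.

- **Case 3: $\hat g\ne g$ and $w>0$.** The two polynomials agree at fewer than $h$ points, so $E+\hat E\ge W-hq$. Also $qw\le M-2hq$. Therefore
$$
W-6E\le-5W+6\hat E+6hq\le-5(M-2hq)\le-5qw\le q\,\sigma(v).
$$

This proves (1). The mean score of the leaves is $q(1-6\Delta(\omega,f))>q/2$. Applying (1) on all $m$ levels shows that the root has score greater than $q/2-3hm\ge0$. A node with positive score outputs its true value, which at the root is $f(\xi)$. $\blacksquare$

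### B.2 The Checking Model

**Proof of Proposition 4.2.** Part 1 holds because every word defines an assignment.

For part 2, view a satisfying assignment as a map $H^m\to\{0,1\}$, with value $0$ at unused points. Interpolation extends it to a codeword $f$. By Lemma 4.1, each word at distance less than $1/12$ from $f$ decodes to this assignment, and so lies outside $L_\varphi$.

For part 3, replace each internal node $v$ of the $q$-ary tree by a path of $q$ *steps* $(v;c)$, one for each $c\in\mathbb F$ in the fixed order. Join $(v;c)$ to the first step of $vc$, or to $vc$ itself if it is a leaf. Root the resulting tree at the first step of the empty prefix. It has at most $3q^m$ vertices, each with at most two children.

*Labels.* A leaf is labeled by an element of $\mathbb F$. A step $(v;c)$ is labeled by a clause of $\varphi$, together with one *record* for each variable $\xi$ of that clause. The record describes the computation of $\operatorname{Dec}_\xi$ at $v$. It contains:

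- a claimed output pair of $v$;
- a claimed result $\hat g$ of the first pass;
- the input pair $(a_c,w_c)$;
- the memory of both passes before and after this input, with the second pass run on the claimed $\hat g$.

A label is allowed if its memory updates follow Algorithm 1 and it meets the following conditions. At a first step, the memories must start in their initial states. At a last step, the final memories must yield the claimed $\hat g$ and the claimed output. When $v$ is the empty prefix, the claimed values must falsify the clause. There are at most $nq^{O(h)}$ labels.

*Edges.* Consecutive steps of a node must agree on the clause, the claims, and the memory passed between them. The step $(v;c)$ and the first step of $vc$ must agree on the clause, and the inputs of the former must equal the claimed outputs of the latter. If $vc$ is a leaf with label $a$, all inputs at $(v;c)$ must equal $(a,q)$.

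*Correctness.* In a feasible labeling, all steps carry the same clause. The first pass does not depend on the claims, so the inputs of a node determine its claimed $\hat g$, and hence its claimed output. By induction from the leaves, every claim is the actual result of the decoder. The leaf word therefore falsifies the clause. Conversely, given a word in $L_\varphi$, choose a falsified clause and record the actual computations. This is a feasible labeling.

All tables can be built by enumerating labels and pairs of labels. $\blacksquare$

### B.3 The Reduction

**Proof of Theorem 4.3.** We may assume $n\ge4$. Set

$$
h=\lceil\sqrt{\log n}\rceil,\qquad m=\lceil\log n/\log h\rceil,\qquad k=\lceil12\ln(1/\varepsilon)\rceil .
$$

Then $h^m\ge n$ and $q\le12hm\le12h^3$. It follows that $q^m=n^{O(1)}$ and $q^{O(h)}=n^{o(1)}$.

**Step 1: Amplification.** A *tower* $\theta$ assigns a word $\theta_\pi$ to every sequence $\pi\in P^i$ with $0\le i<k$. Call it *refuted* if all its words lie in $L_\varphi$. The *trace* of $\theta$ at $\pi=(p_1,\dots,p_k)\in P^k$ is

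$$
\theta[\pi]=\big(\theta_\emptyset(p_1),\ \theta_{p_1}(p_2),\ \dots,\ \theta_{p_1\cdots p_{k-1}}(p_k)\big)\in\mathbb F^k .
$$

If $\varphi$ is unsatisfiable, every tower is refuted. If $\varphi$ is satisfiable, let $\theta^\star$ be the tower in which every word is the codeword $f$ from Proposition 4.2.

Take any refuted tower $\theta$ and a uniformly random $\pi\in P^k$. Given $p_1,\dots,p_{i-1}$, the $i$-th entries of $\theta[\pi]$ and $\theta^\star[\pi]$ agree with probability at most $11/12$. Hence

$$
\Pr_\pi\big(\theta[\pi]=\theta^\star[\pi]\big)\le(11/12)^k\le\varepsilon. \tag{2}
$$

**Step 2: Binary outputs.** Let $\ell=\lceil\log(q^k+1)\rceil$. Assign to each $a\in\mathbb F^k$ a distinct nonconstant parity function $\chi_a:\{0,1\}^\ell\to\{\pm1\}$. These functions are orthonormal and have mean zero. Encode a tower by the string

$$
z^\theta(\pi,s)=\chi_{\theta[\pi]}(s),\qquad \pi\in P^k,\ s\in\{0,1\}^\ell .
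$$

Then $\langle z^\theta,z^{\theta'}\rangle=\Pr_\pi(\theta[\pi]=\theta'[\pi])$. Define

$$
Z=\{z^\theta:\theta\text{ is a tower}\}\ \cup\ \{-z^\theta:\theta\text{ is refuted}\}\ \cup\ \{\mathbf 1,-\mathbf 1\}.
$$

If $\varphi$ is unsatisfiable, then $Z=-Z$. Otherwise let $z^\star=z^{\theta^\star}\in Z$. Its inner product with a member of the first set is nonnegative. With a member of the second it is at least $-\varepsilon$, by (2). With a constant string it is zero. Thus $R(z^\star)\le(1+\varepsilon)/2$.

**Step 3: The model.** Take one copy of the tree from Proposition 4.2 for each $\pi\in P^i$ with $0\le i<k$. If $i<k-1$, attach the root of copy $(\pi,p)$ below leaf $p$ of copy $\pi$. If $i=k-1$, attach instead a complete binary tree with $2^\ell$ leaves. These leaves are the outputs. Every vertex has degree at most three.

Each vertex other than an output carries a *mode*, which is one of *free*, *refuted*, *plus* and *minus*. Edges force the mode to be the same everywhere.

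Each such vertex also carries a partial trace. It is empty in the first copy, and constant within each copy and each binary tree. The edge leaving a leaf of a copy appends that leaf's symbol to the partial trace.

In refuted mode, the steps carry the labels and obey the constraints of Proposition 4.2. In the other modes these labels are blank and the leaf symbols are unconstrained. Output $s$ of a binary tree with trace $a$ is forced to equal $\chi_a(s)$, $-\chi_a(s)$, $+1$ or $-1$ in the four modes respectively.

The output set of this model is $Z$. It has $n^{O(k)}$ vertices and at most $4q^k\cdot nq^{O(h)}=n^{1+o(1)}$ labels per vertex, so it can be built in polynomial time.

**Step 4: Approximation.** Given $\gamma<2$, choose $\varepsilon$ with $\gamma(1+\varepsilon)/2<1$. A $\gamma$-approximation returns a labeling with regret less than $1$ exactly when $\varphi$ is satisfiable. By Lemma 3.1 this regret can be computed in polynomial time, which decides satisfiability. $\blacksquare$

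## C. Supplements for Sequence Models

### C.1 Constrained Predictions

**Proof of Theorem 5.1, part 1.** Use the construction of Appendix B.3 with $h=2$ and $m=\lceil\log n\rceil$, so that $q\le24m$. Steps 1 and 2 are unchanged. The number of outputs is $q^{km}2^\ell=n^{O(\log\log n)}$.

Order the outputs $(\pi,s)$ lexicographically. The $km$ field elements of $\pi$ select $km$ steps in the tree model, one on each level. The hidden label at $(\pi,s)$ stores the mode and the trace, which determine the output bit. In refuted mode it also stores the $k$ current clauses and the records of the selected steps. We require these records to be allowed. Each input must match the claimed output on the next level or, on the last level of a copy, the pair $(a,q)$ given by the corresponding trace symbol $a$.

Between consecutive outputs, the mode is retained. So is every clause and trace symbol whose indexing prefix has not changed. If $\pi$ is unchanged, all records are retained. Otherwise, let $j$ be the first of its $km$ coordinates to change. Records before level $j$ are retained, those on level $j$ advance along an allowed edge, and those on later levels belong to new first steps.

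Claimed outputs are constant along the steps of a node. These conditions therefore enforce exactly the constraints of the tree model. A hidden label has $O(k\log n+km\log q)=O(\log n\log\log n)$ bits, which gives the stated size. The consequence for approximation follows as in Step 4. $\blacksquare$

### C.2 Unconstrained Predictions

We use the following consequence of the PCP theorem and parallel repetition (Arora et al., 1998; Raz, 1998). For every $\eta>0$ there are a finite alphabet $\Sigma$ and a polynomial-time reduction from 3SAT to systems of constraints over $\Sigma$, each on two distinct variables. Satisfiable formulas give satisfiable systems. Unsatisfiable formulas give systems in which every assignment satisfies less than an $\eta$ fraction of the constraints.

**Proof of Theorem 5.1, part 2.** Apply this reduction with $\eta=\varepsilon^4/4$. Identify the variables with points of $\{0,1\}^m$, where $m=O(\log n)$. Let $q$ be the least prime that is at least $\max\{|\Sigma|,2m/\varepsilon^2\}$, and embed $\Sigma$ in the field $\mathbb F$ of order $q$.

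Put $\ell=\lceil\log(q+1)\rceil$, and choose distinct nonconstant parities $\chi_a$ on $\{0,1\}^\ell$ for $a\in\mathbb F$. A word $\omega$ has the binary encoding $z^\omega(p,s)=\chi_{\omega(p)}(s)$, of length $T=q^m2^\ell$.

**Step 1: Short lists.** Fix a variable $\xi$. A *pattern* assigns a field element to each node of the $q$-ary tree, subject to one condition at each internal node. At depth $j$, the children's values must be $g(c)$ for an affine function $g$, and the node's value must be $g(\xi_{j+1})$.

For $z\in\{\pm1\}^T$, let $A_\xi(z,a)$ be the maximum of $\langle z,z^\omega\rangle$ over the leaf words $\omega$ of patterns with root value $a$. Define

$$
\Lambda_\xi(z)=\{a\in\Sigma:A_\xi(z,a)\ge\varepsilon\}.
$$

If two patterns differ at a node, their affine functions there differ, so they agree at no more than one child. Patterns with different root values therefore agree on at most an $m/q\le\varepsilon^2/2$ fraction of the leaves.

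Let $J=|\Lambda_\xi(z)|$, and let $\omega_1,\dots,\omega_J$ attain the corresponding maxima. Cauchy–Schwarz gives

$$
J^2\varepsilon^2\le\Big\langle z,\sum_i z^{\omega_i}\Big\rangle^2\le\Big\langle\sum_i z^{\omega_i},\sum_i z^{\omega_i}\Big\rangle\le J+\frac{J^2\varepsilon^2}{2}.
$$

Hence $J\le2/\varepsilon^2$.

**Step 2: The output set.** Call $z$ *refuted* if some constraint, on variables $\xi$ and $\xi'$, has no satisfying pair in $\Lambda_\xi(z)\times\Lambda_{\xi'}(z)$. Put

$$
Z=\{z^\omega:\omega\text{ is a word}\}\ \cup\ \{-z:z\text{ is refuted}\}\ \cup\ \{\mathbf 1,-\mathbf 1\}.
$$

If some $z$ is not refuted, choose values independently and uniformly from its lists. Each constraint is then satisfied with probability at least $\varepsilon^4/4=\eta$. So if $\varphi$ is unsatisfiable, every string is refuted and $Z=\{\pm1\}^T$.

If $\varphi$ is satisfiable, let $f$ be a multilinear extension of an assignment satisfying all constraints, and let $z^\star=z^f\in Z$. For each $\xi$, the values $f(v,\xi_{j+1},\dots,\xi_m)$ form a pattern with root value $f(\xi)$ and leaf word $f$. Thus $A_\xi(z,f(\xi))\ge\langle z,z^\star\rangle$.

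It follows that a string with $\langle z,z^\star\rangle\ge\varepsilon$ is not refuted. Every member of the second set therefore has inner product greater than $-\varepsilon$ with $z^\star$. The other members of $Z$ have nonnegative inner product with $z^\star$. Hence $R(z^\star)\le(1+\varepsilon)/2$.

**Step 3: The model.** The numbers $A_\xi(z,a)$ are the root values of the recursion

$$
A_p(a)=2^{-\ell}\sum_s z(p,s)\chi_a(s),\qquad A_v(a)=\max_{\substack{g\text{ affine}\\ g(\xi_{j+1})=a}}\ \frac1q\sum_cA_{vc}(g(c)),
$$

for leaves $p$ and nodes $v$ at depth $j<m$. This can be evaluated exactly in one pass over $z$. It needs $q$ counters for the current leaf and $q^2$ partial sums for each of its $m$ ancestors. Each number has $O(m\log q)$ bits, so the total memory is polylogarithmic in $n$.

The hidden label stores a mode, as in Appendix B.3. In refuted mode, it also stores one constraint, the current bit of $z$, and the memory above for the constraint's two variables. The output is the negated bit. The last label is allowed only if the two lists contain no satisfying pair. In free mode, the label stores the current symbol $\omega(p)$. The other two modes give the constant strings.

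This sequence model has output set $Z$ and can be built in quasi-polynomial time. Dynamic programming computes $R(z)$ for any string $z$. If $\varphi$ is unsatisfiable, then $R(z)=1$ for all $z\in\{\pm1\}^T$. The argument of Step 4 in Appendix B.3 therefore applies to unconstrained predictions. $\blacksquare$

### C.3 Missing Labels

**Proof of Corollary 5.2.** Use the set $Z$ from Theorem 4.3 for part 1, and the set from part 2 of Theorem 5.1 for part 2. Let the observed labels be uniform on $\{\mathbf 1,-\mathbf 1\}\subseteq Z$.

The hidden labels may have any law $Q$ on $Z$. Under the resulting law of $Y^\star$, every string $z$ has risk

$$
\frac{1-\beta}{2}+\beta\,\mathbb E_{Y\sim Q}\,\Delta(z,Y).
$$

Its excess risk is at most $\beta R(z)$, with equality when $Q$ is concentrated on a point of $Z$ farthest from $z$. Hence $\mathcal E(z)=\beta R(z)$, and the two theorems apply. $\blacksquare$

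## D. Supplements for Models with Few Labels

**Proof of Theorem 6.1.** Compute a midpoint solution $x^0$ and its regret $R_0\in[\mathrm{OPT},2\,\mathrm{OPT}]$. If $R_0=0$, return $x^0$. Otherwise put $\kappa=\varepsilon R_0/(2|\mathcal F|)$.

**Step 1: Messages.** For $C\subseteq\mathcal F$, let $\partial C$ be the set of variables that occur both in $C$ and in a factor outside $C$. Starting from single factors, we merge disjoint clusters two at a time until we reach $\mathcal F$.

On a tree, merge each child's cluster with the factor on its parent edge, and then merge the results and the unary factor at the parent. Every cluster with more than one factor has at most one boundary variable. With a tree decomposition, assign each factor to a bag containing its scope and merge upward. Every boundary then lies within a bag. So the boundary of a merged cluster has at most $K$ labelings, where $K=D$ or $K=D^{\tau+1}$ respectively.

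A *partial solution* on $C$ is a labeling of its variables allowed by its factors. Define $\mu_C$ and $\rho_C$ by summing over $C$ only. For each labeling $b$ of $\partial C$ that extends to a partial solution, let

$$
\nu_C(x;b)=\max_{y:\,y_{\partial C}=b}\{\rho_C(x,y)-\mu_C(y)\},
$$

where $y$ ranges over partial solutions on $C$. These messages have three properties.

- At the root the boundary is empty, and $\operatorname{Reg}(x)=\mu(x)+\nu_{\mathcal F}(x)$.
- If $C$ is merged from $C_1$ and $C_2$, then $\nu_C(x;b)$ is the maximum of $\nu_{C_1}(x;b_1)+\nu_{C_2}(x;b_2)$ over pairs $b_1,b_2$ consistent with each other and with $b$.
- By the triangle inequality and Lemma 3.1, $|\nu_C(x^\star;b)-\nu_C(x^0;b)|\le\rho(x^\star,x^0)\le R_0$.

**Step 2: The algorithm.** Keep a list of partial solutions for each cluster. For a single factor, keep all its entries. For a merged cluster $C$, form all consistent unions $x$ of members of the two lists. Discard $x$ if $|\nu_C(x;b)-\nu_C(x^0;b)|>2R_0$ for some $b$. Give each remaining $x$ the signature

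$$
\Big(x_{\partial C},\ \Big(\Big\lfloor\frac{\nu_C(x;b)-\nu_C(x^0;b)}{\kappa}\Big\rfloor\Big)_b\Big),
$$

and keep one solution of least $\mu_C$ for each signature. At the root, return the listed solution of least regret.

A merged list has at most $K(8|\mathcal F|/\varepsilon+2)^K$ members, and messages are computed by the second property. The running time is $(N/\varepsilon)^{O(K)}$.

**Step 3: The guarantee.** We show by induction that the list of $C$ contains some $x$ with

$$
x_{\partial C}=x^\star_{\partial C},\qquad \mu_C(x)\le\mu_C(x^\star),\qquad \max_b|\nu_C(x;b)-\nu_C(x^\star;b)|\le(|C|-1)\kappa .
$$

For a single factor, take the restriction of $x^\star$.

For a merged cluster, take the two solutions given by induction. Their shared variables lie in both boundaries, so they are consistent. Their union meets the first two conditions. By the second property, its message error is at most $(|C|-2)\kappa\le R_0$. By the third property, it is not discarded. The solution kept for its signature has the same boundary labels, no larger $\mu_C$, and messages within $\kappa$ of those of the union. This completes the induction.

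At the root we obtain $\operatorname{Reg}(x)\le\mathrm{OPT}+|\mathcal F|\kappa\le(1+\varepsilon)\,\mathrm{OPT}$. $\blacksquare$

**Proof of Theorem 6.2.** The models of Theorem 4.3 have $N=n^{O(1)}$ and $D\le n^{1+o(1)}$. A $\gamma$-approximation running in time $N^{O(D^{1-\delta})}$ would decide satisfiability in time $2^{n^{1-\delta+o(1)}}$, contradicting ETH.

For the second claim, replace each variable by $\lceil\log D\rceil$ bits. Let each factor list the binary encodings of its original entries, with the same intervals. Feasible labelings and their regrets are preserved. One bag for the bits of each original vertex, and one for those of each original edge, give a tree decomposition of width $\tau<2\lceil\log D\rceil=O(\log n)$. A running time of $N^{2^{o(\tau)}}$ would then be $2^{n^{o(1)}}$, again contradicting ETH. $\blacksquare$
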